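# Hidden Contractivity in Fixed-Point Problems: Exact Complexity and an Optimal Parameter-Free Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonexpansive mapping may contract only near its fixed point, only far from it, or by a factor that varies with the scale. Such behavior is described by a profile $\omega$ satisfying $\|T(x)-x^\star\|\le\omega(\|x-x^\star\|)$. We determine how much an algorithm can gain from it. Our first result concerns convex profiles, concave profiles, and their pointwise infima. For each of them, the best worst-case distance to the solution after $N$ evaluations is exactly the $N$-fold iterate of $\omega$ at the initial distance, even for randomized algorithms that know $\omega$. Thus the Banach–Picard iteration is exactly optimal. We also give a profile for which it is not. Our second result determines the optimal residual within a factor of two, and provides one parameter-free algorithm that matches it for all these profiles. The algorithm loses only an absolute constant in the tolerance and one evaluation. We further obtain the exact complexity of nonlinear contractions with a concave modulus and the sharp leading terms for locally contractive mappings. Finally, we determine the complexity under a general error bound $\psi$, which is of order $\int_0^D ds/\max\{\psi(s),\epsilon\}$.

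## 1 Introduction

The oracle complexity of fixed-point problems in Hilbert spaces is known exactly for nonexpansive mappings and for global contractions [13, 14, 16]. Many mappings lie between these classes. Their contractivity is local or depends on the scale, and it is usually unknown to the user. This paper develops the complexity theory of that intermediate range.

**(a) *Motivation and research question.*** Tran-Dinh, Anh, and Tien [18] recently asked for parameter-free algorithms that exploit hidden contractivity. They stress that contractivity may hold only locally, but their rates require a global contraction. Their Example 2.3 shows another possibility: the mapping moves every other point closer to the solution, by a factor that tends to one near the solution. For such mappings, we know of no exact benchmark against which to judge an algorithm. We therefore ask:

> ***How much is local or scale-dependent contractivity worth to an algorithm that knows it, and can one algorithm obtain the same benefit without this knowledge?***

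**(b) *Problem statements.*** Let $T$ be a nonexpansive mapping on a real Hilbert space $\mathcal H$. We consider

$$\text{Find } x^\star\in\mathcal H \text{ such that } x^\star=T(x^\star). \tag{FP}$$

A *profile* is a nondecreasing, 1-Lipschitz function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The class $\mathcal C(\omega,D)$ consists of nonexpansive mappings with a specified fixed point $x^\star$ such that

$$\|x^0-x^\star\|\le D\qquad\text{and}\qquad \|T(x)-x^\star\|\le\omega(\|x-x^\star\|)\quad\text{for all }x. \tag{1}$$

The requirements on $\omega$ lose no generality. Indeed, $s\mapsto\sup_{\|x-x^\star\|\le s}\|T(x)-x^\star\|$ is a profile for every nonexpansive $T$ that fixes $x^\star$. For example, if $T$ is $\rho$-contractive on the ball of radius $r$ around $x^\star$, then (1) holds with

$$\ell_{\rho,r}(s):=\max\{\rho s,\ s-(1-\rho)r\}. \tag{2}$$

An algorithm evaluates $T$ at $N$ adaptively chosen points and returns any point $\hat x$. It may be randomized and may know the class. For a class $\mathcal C$, define

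$$E_N(\mathcal C):=\sup_p\ \inf_{\text{algorithms}}\ \sup_{T\in\mathcal C\text{ on }\mathbb R^p}\mathbb E\|\hat x-x^\star\|.$$

Define $R_N(\mathcal C)$ in the same way with the residual $\|\hat x-T(\hat x)\|$. All our upper bounds hold in every Hilbert space. Our results are expressed through

$$D_0:=D,\qquad D_{k+1}:=\omega(D_k),\qquad e_N:=\min_{0\le m\le N}\frac{D_m}{N+1-m}. \tag{3}$$

**(c) *Contributions.*** Section 2 introduces *regular* profiles. They include all convex profiles, all concave profiles, and their pointwise infima.

1. For every regular profile, $E_N(\mathcal C(\omega,D))=D_N$ (Theorem 3). Without regularity, this identity can fail (Proposition 1).
2. For every regular profile, $e_N\le R_N(\mathcal C(\omega,D))\le2e_N$ (Theorem 4). Whenever some method guarantees residual $\epsilon/18$ with $N$ evaluations, our Algorithm 1 reaches residual $\epsilon$ with at most $N+1$. It knows neither $\omega$ nor $D$ (Theorem 5).
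3. The identity $E_N=D_N$ also holds for mappings with a concave modulus of continuity $\omega$ (Theorem 6). For mappings that are $\rho$-contractive on a ball, we find both leading terms of the complexity, including their constants (Theorem 7).
4. Under a general error bound, we give matching upper and lower bounds in the form of one integral (Theorem 8).

***Discussion.*** First, item 1 is an identity for every $N$. On these classes, anchoring, momentum, memory, line search, and randomization cannot improve the distance guarantee of the Banach–Picard (BP) iteration at all.

Second, the classical lower bounds use affine mappings, whose smallest profile is linear. Our hard mappings follow a nonlinear profile across all scales while revealing one direction per evaluation. We construct them by nested Kirszbraun extensions in an additional dimension.

Third, item 2 loses no constant factor in the number of evaluations. Under linear convergence, such a factor would change the rate.

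The residual is determined only within a factor of two, and the exact value of $E_N$ for irregular profiles remains open. The lower bounds require large dimension.

**(d) *Related work.*** The optimality of BP for the distance error of global contractions goes back to Nemirovsky [13]; see also [16]. Park and Ryu [14] found the exact optimal residual for nonexpansive and contractive mappings. They also gave an accelerated method under Hölder-type growth, without a matching lower bound. Recent extensions treat higher-order oracles [10] and optimal Halpern iterations in normed spaces [4]. The BP bound for nonlinear contractions is classical [6, 15].

Adaptive Halpern methods appear in [8, 9, 17, 18]. In particular, Diakonikolas [8] adapts to a global Lipschitz constant up to constant factors in complexity. Zurek and Chen [20] use Halpern steps followed by BP steps for a known contraction factor. Algorithm 1 uses the opposite order and chooses the switch from observations. Error bounds are exploited in [1, 2, 12, 21], and [1] includes a lower bound for sharp bilinear problems.

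**(e) *Paper organization.*** Section 2 collects the tools. Sections 3 and 4 prove the two main results. Section 5 treats two-point contractivity conditions. Section 6 covers error bounds and cocoercive equations.

## 2 Background and Preliminary Results

### 2.1 Notation and basic facts

We write $P_X$ for the projection onto a closed convex set $X$, and $B_r$ for the closed ball of radius $r$ around $0$. Coordinates are indexed from $0$. The symbols $z_I$, $z_{\ge k}$, and $z_{<k}$ denote subvectors. For a nonnegative vector $\alpha$, let $[0,\alpha]:=\prod_j[0,\alpha_j]$. We use two known results.

**Theorem 1 (Kirszbraun–Valentine [19]).** *An $L$-Lipschitz mapping from a subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space.*

**Theorem 2 (Lieder [11]).** *Let $T$ be nonexpansive with a fixed point $x^\star$, and let*

$$y^0:=u,\qquad y^{j+1}:=\tfrac1{j+2}u+\tfrac{j+1}{j+2}T(y^j). \tag{HP}$$

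*Then $\|y^j-T(y^j)\|\le2\|u-x^\star\|/(j+1)$.*

By induction, these iterates also satisfy $\|y^j-x^\star\|\le\|u-x^\star\|$.

### 2.2 Regular profiles

A function $\omega:[0,\infty)\to[0,\infty)$ is *regular* if, for every $s>0$, there is $c\in[0,1]$ such that

$$\omega(\sigma)^2-\omega(s)^2\le\ell_{c,s}(\sigma)^2-c^2s^2\qquad\text{for all }\sigma\ge0. \tag{4}$$

In words, $\omega^2$ is touched from above at each point by a vertical shift of the square of a profile of the form (2).

**Lemma 1.**

1. *A profile with $\omega(s)/s$ nondecreasing is regular. In particular, every convex profile is regular.*
2. *If $\omega$ is a concave profile, then $\Omega(u):=\omega(\sqrt u)^2$ is concave and $\omega$ is regular.*
3. *Regularity is preserved by adding a nonnegative constant to $\omega^2$ and by taking pointwise infima.*

*Proof.* (1) Take $c:=\omega(s)/s$. Then $\omega(\sigma)\le c\sigma$ for $\sigma\le s$, and $\omega(\sigma)\le cs+\sigma-s$ for $\sigma\ge s$.

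(2) The function $\omega$ is an infimum of functions $A+Bs$ with $A,B\ge0$. Each $(A+B\sqrt u)^2$ is concave, so $\Omega$ is concave. Since $\Omega$ is nondecreasing and $0\le\Omega(u)\le u$, it has a supergradient $c^2\in[0,1]$ at $s^2$. Now (4) follows from $\ell_{c,s}(\sigma)\ge c\sigma$.

(3) The first claim is immediate. For $\omega=\inf_i\omega_i$, choose $i_n$ with $\omega_{i_n}(s)\to\omega(s)$. Pass to a subsequence along which the corresponding constants $c_n$ converge, and take the limit in (4). ∎

### 2.3 From chains to lower bounds

We use the standard random-rotation argument, see, e.g., [7], and include its proof in the form we need.

Let $a\in\mathbb R^{n+1}$ have positive entries and $\|a\|\le D$. Let $\eta\in(0,1)$ and $\alpha:=(1-\eta)a$. A nonexpansive mapping $S:[0,\alpha]\to\mathbb R^{n+1}$ with $S(0)=0$ is a *chain* for index sets $\{0,\dots,n\}=I_0\supseteq\dots\supseteq I_N$ if

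$$z_{I_k}=\alpha_{I_k}\quad\Longrightarrow\quad S(z)_{I_{k+1}}=a_{I_{k+1}}\qquad(0\le k<N). \tag{5}$$

For $U\in\mathbb R^{p\times(n+1)}$ with orthonormal columns $u_j$, set $x^0:=0$, $x^\star:=Ua$, and

$$\Pi(x):=P_{[0,\alpha]}\big(a-U^\top P_{B_D}(x)\big),\qquad T_U(x):=x^\star-US(\Pi(x)).$$

The mapping $\Pi$ is nonexpansive and $\Pi(x^\star)=0$. Hence $T_U$ fixes $x^\star$. It inherits any profile or nondecreasing modulus of continuity of $S$. If $S$ is $\rho$-Lipschitz on $[0,\alpha]\cap B_r$, then $T_U$ is $\rho$-Lipschitz on $x^\star+B_r$.

**Lemma 2.** *Let $S$ be a chain and let $U$ be uniformly distributed. Any algorithm using $N$ evaluations of $T_U$ satisfies*

$$\|\hat x-x^\star\|\ge(1-\eta)\|a_{I_N}\|$$

*with probability at least $1-C/(p-n)$, where $C$ depends only on $a,\eta,D,N$.*

*Proof.* Define $T_k$ like $T_U$, but replace $\Pi(x)_{I_k}$ by $\alpha_{I_k}$. By (5), $T_k$ depends only on the columns $u_j$ with $j\notin I_{k+1}$.

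Run the algorithm, answering its query $v^k$ by $T_k(v^k)$ for $k=0,\dots,N-1$. Call its output $v^N$. Then $v^k$ depends only on the random seed and the columns outside $I_k$. Given these, each $u_j$ with $j\in I_k$ is uniform on the unit sphere of a subspace of dimension at least $p-n$. Chebyshev's inequality gives

$$\mathbb P\big(|\langle u_j,P_{B_D}(v^k)\rangle|>\eta a_j\big)\le\frac{D^2}{(p-n)\eta^2a_j^2}.$$

Outside the union of these events, $\Pi(v^k)_{I_k}=\alpha_{I_k}$ for all $k\le N$. The run then coincides with the run on $T_U$, and $\|v^N-x^\star\|\ge\|\Pi(v^N)\|\ge\|\alpha_{I_N}\|$. ∎

## 3 Main Result 1: Exact Optimality of the Banach–Picard Iteration

### 3.1 The derivation of the hard mapping

We need a chain that satisfies $\|S(z)\|\le\omega(\|z\|)$ at every point. Theorem 1 preserves neither this bound nor (5). We therefore encode the bound by auxiliary points, placed in one additional dimension and mapped to zero. We then extend $S$ over the faces of a box, one at a time. On each face, the coordinates that must stay hidden are absorbed into the heights of the auxiliary points. Regularity ensures that these heights are real.

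**Lemma 3.** *Let $\omega$ be a regular profile and $K\ge1$. Let $\alpha\ge0$ and $a$ be vectors, each with at least $K+1$ entries, such that*

$$\|a_{\ge k+1}\|\le\omega(\|\alpha_{\ge k}\|)\qquad(0\le k<K).$$

*Then there is a nonexpansive mapping $S$ on $[0,\alpha]$, with values in the space containing $a$, such that $\|S(z)\|\le\omega(\|z\|)$ and*

$$z_{\ge k}=\alpha_{\ge k}\quad\Longrightarrow\quad S(z)_{\ge k+1}=a_{\ge k+1}\qquad(0\le k<K).$$

*Proof.* *Step 1: Auxiliary points.* For $0\ne w\in[0,\alpha]$, let $s:=\|w\|$, take $c$ from (4), and define

$$q^w:=(1-c)w,\qquad b_w:=\sqrt{\omega(s)^2-c^2s^2}.$$

The radicand is nonnegative by (4) at $\sigma=0$. For $w=0$, put $q^w:=0$ and $b_w:=0$. In both cases,

$$\|w-q^w\|^2+b_w^2=\omega(\|w\|)^2. \tag{6}$$

Fix $k<K$ and let $\sigma:=\|\alpha_{\ge k}\|$. Since $w$ lies in the box, $\|w_{\ge k}\|\le\min\{\sigma,s\}$. Therefore

$$\|(\alpha-q^w)_{\ge k}\|\ge\sigma-(1-c)\min\{\sigma,s\}=\ell_{c,s}(\sigma).$$

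By (4), we have $\ell_{c,s}(\sigma)^2+b_w^2\ge\omega(\sigma)^2\ge\|a_{\ge k+1}\|^2$. Hence we can define $h_{k,w}\ge0$ by

$$h_{k,w}^2:=\|(\alpha-q^w)_{\ge k}\|^2+b_w^2-\|a_{\ge k+1}\|^2. \tag{7}$$

This also works for $w=0$, because $\sigma\ge\omega(\sigma)$.

*Step 2: Extension over the faces.* Let $F_{-1}:=\emptyset$ and $F_k:=\{z\in[0,\alpha]:z_{\ge k}=\alpha_{\ge k}\}$. For $k=0,\dots,K-1$, we extend $S$ nonexpansively from $F_{k-1}$ to $F_k$ so that, on $F_k$, we have $S(z)_{\ge k+1}=a_{\ge k+1}$ and

$$\|S(z)\|^2\le\|z-q^w\|^2+b_w^2\qquad\text{for all }w\in[0,\alpha]. \tag{8}$$

If $z\in F_k$ and $S(z)_{\ge k+1}=a_{\ge k+1}$, then (7) shows that (8) is equivalent to

$$\|S(z)_{\le k}\|\le\big\|(z_{<k},0)-(q^w_{<k},h_{k,w})\big\|\qquad\text{for all }w. \tag{9}$$

Consider the following assignment on a subset of $\mathbb R^k\times\mathbb R$:

$$(z_{<k},0)\mapsto S(z)_{\le k}\quad(z\in F_{k-1}),\qquad (q^w_{<k},h_{k,w})\mapsto0\quad(w\in[0,\alpha]).$$

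It does not increase distances. This holds by induction for two points of the first kind, trivially for two of the second kind, and by (9) for a mixed pair. In particular, it is well defined.

Let $\Phi$ be a nonexpansive extension given by Theorem 1. For $z\in F_k$, set

$$S(z):=\big(\Phi(z_{<k},0),\ a_{\ge k+1}\big).$$

This mapping extends the previous one, is nonexpansive, and satisfies (9).

*Step 3: Extension to the box.* By (8), the assignment $(z,0)\mapsto S(z)$ for $z\in F_{K-1}$, together with $(q^w,b_w)\mapsto0$, is nonexpansive. Extend it by Theorem 1 and restrict it to $[0,\alpha]\times\{0\}$. Then (8) holds on the whole box. Taking $w=z$ and using (6) gives $\|S(z)\|\le\omega(\|z\|)$. ∎

### 3.2 The exact complexity

**Theorem 3.** *For every regular profile $\omega$, every $D>0$, and every $N\ge0$,*

$$E_N(\mathcal C(\omega,D))=D_N.$$

*Moreover, for every $\gamma>0$, there is a distribution on $\mathcal C(\omega,D)$ in some finite dimension under which every algorithm using $N$ evaluations has $\|\hat x-x^\star\|\ge D_N-\gamma$ with probability at least $1-\gamma$.*

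*Proof.* By (1) and induction, the $N$-th BP iterate is within $D_N$ of $x^\star$.

For the lower bound, we may assume $D_N>0$. For $\eta\in(0,1)$, define

$$t_0:=D,\qquad t_{k+1}:=\omega((1-\eta)t_k). \tag{10}$$

Then $t_N\to D_N$ as $\eta\downarrow0$, and $t_0>\dots>t_N>0$ for small $\eta$. Put

$$a_k:=\sqrt{t_k^2-t_{k+1}^2}\quad(k<N),\qquad a_N:=t_N,\qquad\alpha:=(1-\eta)a.$$

We have $\|a_{\ge k}\|=t_k$, so $\|a_{\ge k+1}\|=\omega(\|\alpha_{\ge k}\|)$ for $k<N$. Lemma 3 gives a chain with profile $\omega$ for $I_k:=\{k,\dots,N\}$. If $N=0$, take $S=0$.

By Lemma 2, the error is at least $(1-\eta)t_N$ with probability tending to one as $p\to\infty$. Choose $\eta$ small and then $p$ large. ∎

### 3.3 Regularity cannot be dropped

For some profiles, it pays to step back toward the initial point.

**Proposition 1.** *Let $\omega$ have slopes $1$, $1/100$, and $1$ on $[0,2]$, $[2,3]$, and $[3,\infty)$, respectively. For $D=3.99$, we have $E_3(\mathcal C(\omega,D))<D_3$.*

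*Proof.* Here $D_1=3$, $D_2=2.01$, and $D_3=2.0001$. Compute $x^1:=T(x^0)$ and $x^2:=T(x^1)$, and write $t_i:=\|x^i-x^\star\|$. For $i\in\{0,1\}$, compute

$$\Delta_i:=\|x^i-x^2\|^2-(D_i^2-D_2^2).$$

*Case 1: $|\Delta_i|\ge10^{-2}$ for some $i$.* All slopes of $\omega$ are at least $10^{-2}$. Thus $D_2-t_2\ge10^{-4}(D_i-t_i)$, and so $D_2^2-t_2^2\ge10^{-5}(D_i^2-t_i^2)$. Let $\tau:=10^{-5}\operatorname{sign}\Delta_i$ and $v:=(1-\tau)x^2+\tau x^i$. Then

$$\begin{aligned}
\|v-x^\star\|^2&=(1-\tau)t_2^2+\tau t_i^2-\tau(1-\tau)\|x^i-x^2\|^2\\
&\le D_2^2-\tau\Delta_i+36\tau^2\le D_2^2-10^{-8}.
\end{aligned}$$

Return $T(v)$. Its error is at most $\omega\big(\sqrt{D_2^2-10^{-8}}\big)<D_3$.

*Case 2: $|\Delta_0|,|\Delta_1|<10^{-2}$.* Then $\|x^1-x^2\|>2.2248$ and $\|x^0-x^2\|<3.4482$. Evaluate $y:=T((x^0+x^2)/2)$. The query is within distance $3$ of $x^\star$, so $\|y-x^\star\|\le2.01$. Nonexpansiveness gives $\|y-x^1\|<1.7241$, and hence $\|y-x^2\|>1/2$. Return $(y+x^2)/2$. Its squared error is at most $2.01^2-1/16<4<D_3^2$. ∎

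## 4 Main Result 2: An Optimal Parameter-Free Method for the Residual

### 4.1 The optimal residual

**Theorem 4.** *For every regular profile $\omega$, every $D>0$, and every $N\ge0$,*

$$e_N\le R_N(\mathcal C(\omega,D))\le2e_N.$$

*Proof.* Take $m$ BP steps, followed by $N-m$ steps of (HP) anchored at the last BP iterate. By Theorem 2, the residual is at most $2D_m/(N+1-m)$. This proves the upper bound.

For the lower bound, assume $e:=e_N>0$ and let

$$\tilde\omega(s):=\min\{\omega(s),(s-e)_+\}.$$

This profile is regular by Lemma 1. Let $\tilde D_k$ be its iterates from $D$. Let $m$ be the first index in $\{0,\dots,N\}$ with $D_m-\omega(D_m)\le e$, or $m:=N$ if there is none. Then $\tilde D_m=D_m$. Since $s-\omega(s)$ is nondecreasing, each remaining step decreases $\tilde D_k$ by at most $e$. By (3),

$$\tilde D_N\ge D_m-(N-m)e\ge e.$$

Every $T\in\mathcal C(\tilde\omega,D)\subseteq\mathcal C(\omega,D)$ satisfies

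$$\|x-T(x)\|\ge\|x-x^\star\|-\tilde\omega(\|x-x^\star\|)\ge\min\{\|x-x^\star\|,e\}.$$

Theorem 3 for $\tilde\omega$ therefore forces residual at least $e-\gamma$ with probability at least $1-\gamma$. Let $\gamma\downarrow0$. ∎

The upper constant is attained for $\omega(s)=s$ by the deterministic lower bound in [14].

### 4.2 The derivation of the algorithm

The best switching time in Theorem 4 depends on $\omega$ and $D$. A BP step is worthwhile as long as it reduces the distance to $x^\star$ by more than $\epsilon/2$, since it then saves at least one Halpern step. This reduction cannot be observed. However, the displacement over a window of iterates bounds it from above. We therefore test windows of all dyadic lengths, a device familiar from cycle detection [5].

> **Algorithm 1** (Parameter-Free Picard–Halpern Algorithm)
>
> 1. **Initialization:** Choose $x^0\in\mathcal H$ and a tolerance $\epsilon>0$.
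> 2. **For** $k=1,2,\dots$, **perform**
> 3. &emsp;Set $x^k:=T(x^{k-1})$. If $\|x^k-x^{k-1}\|\le\epsilon$, return $x^{k-1}$.
> 4. &emsp;If $\|x^k-x^{k-w}\|\le\epsilon w/2$ for some power of two $w$ dividing $k$, go to Step 6.
> 5. **End For**
> 6. Run (HP) with $u:=x^k$. Return the first iterate whose residual is at most $\epsilon$.

We make two remarks.

- Each iteration uses one evaluation of $T$. Step 4 needs at most two norms per iteration on average, and there is no line search.
- It suffices to store, for each $i$, the last iterate whose index is divisible by $2^i$. This takes $\mathcal O(\log k)$ vectors.

### 4.3 Convergence analysis

**Theorem 5.** *Let $\omega$ be any profile and let $T\in\mathcal C(\omega,D)$. Algorithm 1 returns a point with residual at most $\epsilon$ after at most*

$$\min_{m\ge0}\Big(m+\max\Big\{1,\frac{18D_m}{\epsilon}\Big\}\Big) \tag{11}$$

*evaluations. If $\omega$ is regular and $R_N(\mathcal C(\omega,D))\le\epsilon/18$, this number is at most $N+1$.*

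*Proof.* Let $t_k:=\|x^k-x^\star\|\le D_k$ and $\psi(s):=s-\omega(s)$. The function $\psi$ is nondecreasing, and $t_k-t_{k+1}\ge\psi(t_k)\ge0$. If the algorithm switches at iteration $K$, Theorem 2 bounds its total cost by

$$K+\max\{1,\lceil2t_K/\epsilon\rceil\}. \tag{12}$$

Fix $m\ge0$. We may assume that the algorithm does not return within $m$ evaluations.

*Case 1: It switches at some $K\le m$.* For the window $w$ that causes the switch,

$$w\psi(t_K)\le t_{K-w}-t_K\le\|x^K-x^{K-w}\|\le\epsilon w/2.$$

Thus $\psi\le\epsilon/2$ on $[0,t_K]$. Applying $\omega$ repeatedly to $t_K\le D_K$ gives $t_K-(m-K)\epsilon/2\le D_m$. Hence (12) is at most $m+\max\{1,\lceil2D_m/\epsilon\rceil\}$, which is bounded by the $m$-th term in (11).

*Case 2: It does not switch by iteration $m$.* If $D_m\le\epsilon/2$, then $\|x^m-T(x^m)\|\le\epsilon$, and the algorithm returns after $m+1$ evaluations.

Otherwise, let $w$ be the power of two in $[4D_m/\epsilon,8D_m/\epsilon)$. Let $j$ be the first multiple of $w$ with $j\ge m$. Then

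$$\|x^{j+w}-x^j\|\le2D_m\le\epsilon w/2.$$

The algorithm therefore returns or switches by iteration $m+2w-1$. By (12), its cost is at most

$$m+2w-1+\lceil2D_m/\epsilon\rceil\le m+18D_m/\epsilon.$$

This proves (11). Under the last assumption, Theorem 4 gives $18e_N\le\epsilon$. Take $m$ to be a minimizer in (3). ∎

For example, let $\omega$ be concave with $s-\omega(s)\sim\mu s^\nu$ as $s\downarrow0$, where $\mu>0$ and $\nu>1$. Then

$$E_N\sim((\nu-1)\mu N)^{-1/(\nu-1)},\qquad R_N=\Theta\big(N^{-\nu/(\nu-1)}\big).$$

By Jensen's inequality, Example 2.3 of [18] on $\mathbb R^p$ has the concave profile $\frac12\big(s+\sqrt p\tanh(s/\sqrt p)\big)$, for which $\nu=3$. Algorithm 1 solves it with $\mathcal O(\epsilon^{-2/3})$ evaluations.

## 5 Two-Point Contractivity Conditions

Condition (1) compares each point only with $x^\star$. We now show that the corresponding assumptions on all pairs of points give little or no further benefit.

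### 5.1 Nonlinear contractions

Let $\mathcal W(\omega,D)$ consist of the mappings in $\mathcal C(\omega,D)$ that satisfy $\|T(x)-T(y)\|\le\omega(\|x-y\|)$ for all $x,y$.

**Theorem 6.** *For every concave profile $\omega$, we have $E_N(\mathcal W(\omega,D))=D_N$.*

*Proof.* Only the lower bound needs proof, and we may assume $\omega\not\equiv0$. The sequence (10) is then positive and decreases strictly to zero. Fix $n\ge N$, let $a_j:=\sqrt{t_j^2-t_{j+1}^2}$ for $j\le n$, and put $\alpha:=(1-\eta)a$. On $[0,\alpha]$, define

$$S(z)_0:=0,\qquad S(z)_{j+1}:=\frac{a_{j+1}}{\alpha_j}z_j\quad(j<n).$$

Condition (5) holds for $I_k:=\{k,\dots,n\}$.

Let $\Omega$ be as in Lemma 1. The interval $J_j:=\big((1-\eta)^2t_{j+1}^2,(1-\eta)^2t_j^2\big]$ has length $\alpha_j^2$, and $\int_{J_j}\Omega'=a_{j+1}^2$. Given $z,z'\in[0,\alpha]$, let $f:=(z_j-z_j')^2/\alpha_j^2$ on $J_j$ for $j<n$, and $f:=0$ elsewhere. Then $0\le f\le1$ and $\int f\le\|z-z'\|^2$. Since $\Omega'$ is nonnegative and nonincreasing,

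$$\|S(z)-S(z')\|^2=\int f\,\Omega'\le\int_0^{\|z-z'\|^2}\Omega'=\omega(\|z-z'\|)^2.$$

Lemma 2 gives $E_N\ge(1-\eta)\sqrt{t_N^2-t_{n+1}^2}$. Let $n\to\infty$ and then $\eta\downarrow0$. ∎

### 5.2 Locally contractive mappings

Let $\mathcal L(\rho,r,D)$ consist of the nonexpansive mappings that are $\rho$-Lipschitz on $x^\star+B_r$, where $x^\star$ is a fixed point with $\|x^0-x^\star\|\le D$.

**Theorem 7.** *Let $\rho\in(0,1)$ and $0<\delta<r\le D$. The least $N$ with $E_N(\mathcal L(\rho,r,D))\le\delta$ satisfies*

$$\Big(1-9\big(\tfrac rD\big)^{1/3}\Big)\frac{D}{(1-\rho)r}+\frac{\ln(r/\delta)}{\ln(1/\rho)}\ \le\ N\ \le\ \frac{D}{(1-\rho)r}+\frac{\ln(r/\delta)}{\ln(1/\rho)}+1.$$

*Proof.* Write $d:=(1-\rho)r$ and $\theta:=(r/D)^{1/3}$. By (2), BP enters $x^\star+B_r$ within $\lceil(D-r)/d\rceil\le D/d$ steps and then contracts by $\rho$. This proves the upper bound.

If $\theta\ge1/9$, the lower bound follows from Theorem 6 with $\omega(s)=\rho s$. Assume $\theta<1/9$, and let $0<\eta\le\theta d/D$.

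*Step 1: The outer chain.* Set

$$h:=(1+4\theta)d,\qquad t_k:=D-r-kh,\qquad M:=\Big\lfloor\frac{D-r-3\theta D}{h}\Big\rfloor.$$

Then $t_M\ge3\theta D$ and $M\ge(1-8\theta)D/d-1\ge(1-9\theta)D/d$. For large $n$, define $a\in\mathbb R^{n+1}$ by

$$a_k:=\sqrt{t_k^2-t_{k+1}^2}\ \ (k<M),\qquad a_M:=t_M,\qquad a_{M+1+j}:=r\sqrt{1-\rho^2}\,\big((1-\eta)\rho\big)^j\ \ (j\ge0).$$

Then $\|a\|\le D$. Put $\alpha:=(1-\eta)a$. Since $a_{M+1}^2\le2dr$, for $k<M$ we have

$$\sqrt{t_{k+1}^2+a_{M+1}^2}\le t_{k+1}+\theta d\le(1-\eta)t_k-(1+2\theta)d.$$

Apply Lemma 3 to $\alpha_{\le M}$ and $a_{\le M+1}$, with $K=M$ and the convex profile $(s-(1+2\theta)d)_+$. Let $S_1$ be the restriction of the resulting mapping to

$$X:=\{z\in[0,\alpha_{\le M}]:z_M=\alpha_M\}.$$

For $z,z'\in X$, we have $\|z\|\le D$ and $\langle z,z'\rangle\ge\alpha_M^2\ge4\theta^2D^2$. Put $d':=(1+\theta)d$ and $c:=1-\theta(1-\rho)$. Then

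$$\|S_1(z)\|^2\le\|z\|^2-2d'\|z\|,\qquad(1-c^2)\langle z,z'\rangle\ge4dD\ge d'(\|z\|+\|z'\|). \tag{13}$$

The first inequality uses $(1+2\theta)d/(2\|z\|)\le\theta^2/2$ and $(1+2\theta)(1-\theta^2/2)\ge1+\theta$.

*Step 2: Inserting a contraction.* Let $(f_z)_{z\in X}$ be an orthonormal family in an auxiliary Hilbert space. Define

$$b_z:=\sqrt{(1-c^2)\|z\|^2-2d'\|z\|},\qquad\hat z:=\rho^{-1}(cz,\ b_zf_z).$$

By (13), $b_z$ is real and $\rho\|\hat z\|\ge\|S_1(z)\|$. For $z\ne z'$, (13) also gives

$$\rho^2\|\hat z-\hat z'\|^2=\|z-z'\|^2+2(1-c^2)\langle z,z'\rangle-2d'(\|z\|+\|z'\|)\ge\|z-z'\|^2.$$

Thus the assignment $0\mapsto0$, $\hat z\mapsto S_1(z)$ is $\rho$-Lipschitz. Let $L$ be a $\rho$-Lipschitz extension. For $u\in B_r$ and $z\in X$,

$$\begin{aligned}
\|S_1(z)-L(u,0)\|^2&\le\|cz-\rho u\|^2+b_z^2\\
&\le\|z-u\|^2+2(1-c\rho)\langle z,u\rangle-2d'\|z\|\le\|z-u\|^2,
\end{aligned}$$

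because $(1-c\rho)r\le d'$. By Theorem 1, $S_1$ has a nonexpansive extension $\bar S_1:\mathbb R^{M+1}\to\mathbb R^{M+2}$ that equals $L(\cdot,0)$ on $B_r$.

*Step 3: The inner chain.* On $[0,\alpha]$, define

$$S(z):=\big(\bar S_1(z_{\le M}),\ \rho z_{M+1},\dots,\rho z_{n-1}\big).$$

This mapping is nonexpansive, vanishes at $0$, and is $\rho$-Lipschitz on $[0,\alpha]\cap B_r$. It is a chain for $I_k:=\{k,\dots,n\}$ when $k\le M$, and $I_k:=\{k+1,\dots,n\}$ when $k>M$.

Apply Lemma 2, let $n\to\infty$, and then let $\eta\downarrow0$. We obtain $E_N\ge r\rho^{(N-M)_+}$. Hence $E_N\le\delta$ requires $N\ge M+\ln(r/\delta)/\ln(1/\rho)$. ∎

## 6 Applications to Error Bounds and Cocoercive Equations

An error bound is a weaker form of hidden contractivity. It allows rotations and nonunique solutions. For a nondecreasing $\psi:[0,D]\to[0,\infty)$, let $\mathcal B(\psi,D)$ consist of the nonexpansive mappings with $\operatorname{dist}(x^0,\operatorname{Fix}T)\le D$ and

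$$\|x-T(x)\|\ge\psi(\operatorname{dist}(x,\operatorname{Fix}T))\qquad\text{whenever }\operatorname{dist}(x,\operatorname{Fix}T)\le D.$$

We assume no continuity or convexity of $\psi$. Define

$$\mathcal I(\epsilon):=\int_0^D\frac{ds}{\max\{\psi(s),\epsilon\}}.$$

For the upper bound, we use the known rule that restarts (HP) whenever the residual has halved; see [12, 21].

**Theorem 8.**

1. *On $\mathcal B(\psi,D)$, the restarted iteration finds a point with residual at most $\epsilon$ within $1+8\mathcal I(\epsilon)$ evaluations.*
2. *If $\psi(s)\le s/4$ for all $s$ and $R_N(\mathcal B(\psi,D))\le\epsilon$, then $N+1\ge\mathcal I(\epsilon)/9$.*

*Proof.* (1) Suppose epoch $i$ starts with residual $\epsilon_i>\epsilon$ at distance $t_i\le D$ from $\operatorname{Fix}T$. By Theorem 2, it uses at most $4t_i/\epsilon_i$ new evaluations. If $t_i>s$, then $\epsilon_i\ge\max\{\psi(s),\epsilon\}$. Since $\epsilon_{i+1}\le\epsilon_i/2$,

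$$\sum_i\frac{t_i}{\epsilon_i}=\int_0^D\sum_{i:\,t_i>s}\frac1{\epsilon_i}\,ds\le2\mathcal I(\epsilon).$$

(2) Extend $\psi$ by the value $\psi(D)$ beyond $D$. For $t>0$, put $d_t:=2\psi(t)\le t/2$, and define

$$g_t(s):=\sqrt{d_t(t-d_t)+(s-d_t)_+^2},\qquad\omega(s):=\min\Big\{s,\ \inf_{t>0}g_t(s)\Big\}.$$

By Lemma 1, $\omega$ is a regular profile. Since $g_t(t)^2=t^2-2t\psi(t)$, we have $\omega(t)\le t-\psi(t)$.

For $s\le t/2$, we have $g_t(s)\ge s$. For $s>t/2$,

$$s^2-g_t(s)^2=d_t(2s-t)\le\min\{s^2/2,\ 4s\psi(2s)\}.$$

Consequently, $\omega(s)\ge2s/3$ and $s-\omega(s)\le3\psi(2s)$.

Let $D_k$ and $e_N$ be given by (3) for this profile. Then $e_N>0$. The hard mappings in the proof of Theorem 4 have a unique fixed point, because $\tilde\omega(s)<s$ for $s>0$. They belong to $\mathcal B(\psi,D)$, because $\tilde\omega(s)\le s-\psi(s)$. Hence $e_N\le\epsilon$, and $D_m/\epsilon\le N+1-m$ for some $m\le N$.

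Write $\chi:=\max\{\psi,\epsilon\}$. The interval $[D_{k+1},D_k]$ has length at most $3\psi(2D_k)$, and $3s\ge2D_k$ on it. Therefore

$$\frac{\mathcal I(\epsilon)}3\le\int_0^D\frac{ds}{\chi(3s)}\le3m+\frac{D_m}{\epsilon}\le3(N+1).\qquad∎$$

The same hard mappings lie in $\mathcal C(\omega,D)$ whenever $\omega$ is a profile with $s-\omega(s)=\psi(s)$ on $[0,D]$, since $\|\Pi(x)\|\le D$. Thus Theorem 8 also determines the residual complexity, up to constants, for irregular profiles with $\omega(s)\ge3s/4$.

Finally, let $G$ be $\beta$-cocoercive with known $\beta$ and $\operatorname{dist}(x^0,\operatorname{zer}G)\le D$. Suppose that $\|G(x)\|\ge\varphi(\operatorname{dist}(x,\operatorname{zer}G))$ within distance $D$ of $\operatorname{zer}G$, where $\varphi$ is nondecreasing and $8\beta\varphi(s)\le s$. We apply Theorem 8 to $T:=\mathbb I-2\beta G$.

**Corollary 1.** *Up to an additive constant, the oracle complexity of finding $x$ with $\|G(x)\|\le\epsilon$ is*

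$$\Theta\Big(\frac1\beta\int_0^D\frac{ds}{\max\{\varphi(s),\epsilon\}}\Big).$$

*It is attained without knowledge of $\varphi$ or $D$.*
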